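# The Symmetries That Force Strong Convergence for Problems of Split Feasibility and Equilibrium in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The basic iterations for split feasibility and split equilibrium problems converge, in general, only weakly. Classical theorems of Baillon, Bruck, and Reich give strong convergence when the data are symmetric under $x\mapsto -x$. We determine all groups of linear isometries of a real Hilbert space that have the same effect. One condition on the matrix coefficients of the group is necessary and sufficient for strong convergence on all symmetric problems that have a solution. The same condition governs the $CQ$ algorithm, its fixed point version with constant step, iterates of averaged mappings, Cesàro means of nonexpansive mappings, and convex gradient flows. For continuous actions of second countable locally compact groups whose coefficients vanish at infinity, it reduces to a spectral inequality. In particular, a compact group forces strong convergence exactly when its invariant vectors form a finite-dimensional space. The coordinate permutations of $\ell^2$ force it, and the Euclidean motions acting on $L^2(\mathbb R^d)$ do not.

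## 1. Introduction

All Hilbert spaces in this paper are real. We write $I$ for the identity, $\operatorname{Fix}(W)$ for the fixed point set of a mapping $W$, $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\rightharpoonup$ for weak convergence. The letter $G$ stands for a group acting on a Hilbert space $\mathcal H$ by linear isometries. A mapping $W$ is *equivariant* if $W(gx)=gWx$ for all $g\in G$.

Given nonempty closed convex sets $C\subseteq\mathcal H$ and $Q\subseteq\mathcal H_2$ and a nonzero bounded linear operator $A:\mathcal H\to\mathcal H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

Its standard solver is Byrne's $CQ$ algorithm [2, 3],

$$x_{n+1}=P_C\left[I-\gamma_nA^*(I-P_Q)A\right]x_n. \tag{2}$$

Huang and Hong [4] replaced the projections by firmly nonexpansive mappings $S$ and $T$. The resulting split feasibility fixed point problem (SFFP),

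$$\text{find } x^*\in\operatorname{Fix}(S)\quad\text{with}\quad Ax^*\in\operatorname{Fix}(T), \tag{3}$$

includes split zero point and split equilibrium problems. They showed that, when a solution exists, the iteration

$$x_{n+1}=S\left[I-\gamma_nA^*(I-T)A\right]x_n \tag{4}$$

converges weakly for every constant step in $(0,2/\|A\|^2)$. To get strong convergence they modified it by an anchor term or a shrinking factor.

Without some modification, strong convergence can fail. This is shown by the examples of Genel and Lindenstrauss [5] for averaged mappings, Baillon [6] for gradient flows, and Hundal [7] for projections. Bauschke and Tung [8, 9] recently showed that Cesàro averaging does not repair the failure for firmly nonexpansive mappings or for alternating projections.

As recalled in [4, Section 2], however, symmetry can make a modification unnecessary. There are three classical results of this kind.

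(i) The gradient flow of an even, proper, lower semicontinuous convex function converges strongly (Bruck [10]).

(ii) The Cesàro means of an odd nonexpansive mapping converge strongly (Baillon [11]).

(iii) The iterates of an odd averaged mapping converge strongly (Bruck and Reich [12]; see also [13]).

Later work relaxed oddness to inequalities involving $\|Wx+Wy\|$ [14, 15], or to a condition on inner products along the orbit [16]. Cavagnari, Savaré, and Sodini [17] studied operators commuting with a general group of isometries and proved extension theorems for them. We know of no earlier answer to the question of which groups can take the place of $\{I,-I\}$ in (i)–(iii).

Call SFFP (3) *symmetric* if $G$ also acts on $\mathcal H_2$ by linear isometries and $S$, $T$, $A$ are equivariant. For SFP (1) this means that $C$ and $Q$ are invariant and $A$ is equivariant. No symmetry is required of the starting point.

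Call a sequence $\{e_n\}$ of unit vectors in $\mathcal H$ an *escape sequence* if there are numbers $\varepsilon_n\to0$ such that, for all $g\in G$ and $m>n$,

$$|\langle e_n,ge_m\rangle|\le\varepsilon_n, \tag{5}$$

$$-\varepsilon_n\le\langle e_n,ge_n\rangle\le\langle e_m,ge_m\rangle+\varepsilon_n. \tag{6}$$

Thus the matrices $(\langle e_n,ge_m\rangle)_{n,m}$ are asymptotically diagonal, with nonnegative and nondecreasing diagonal, uniformly in $g$. This notion involves only the linear action. Our main result, Theorem 12, is the following.

*For any group $G$ acting on $\mathcal H$ by linear isometries, these statements are equivalent. In (b)–(f), convergence is required from every starting point.*

(a) *There is no escape sequence.*

(b) *If $W$ is an equivariant nonexpansive self-mapping of an invariant closed convex set and has a fixed point, then $\frac1k\sum_{i=0}^{k-1}W^{n+i}x$ converges strongly to a fixed point as $k\to\infty$, uniformly in $n$.*

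(c) *The iterates of every equivariant averaged mapping on $\mathcal H$ with a fixed point converge strongly.*

(d) *For every symmetric SFFP with a solution, (4) converges strongly for every constant step in $(0,2/\|A\|^2)$.*

(e) *For every symmetric SFP with a solution, (2) converges strongly whenever the steps lie in a compact subset of $(0,2/\|A\|^2)$.*

(f) *The gradient flow of every invariant, proper, lower semicontinuous convex function on $\mathcal H$ with a minimizer converges strongly.*

When these statements hold, we say that $G$ *forces strong convergence*. If some element of $G$ acts as $-I$, then (6) is impossible, and we recover (i)–(iii) in Hilbert space. For the trivial group, any orthonormal sequence is an escape sequence, and we recover the classical failure of strong convergence.

Our second result turns (a) into a spectral test. Let $G$ be locally compact and act continuously. For a measure $\mu$ on $G$, let $U_\mu x=\int gx\,d\mu(g)$, and let $L_\mu$ be left convolution by $\mu$ on $L^2(G)$. Write $\|\cdot\|_e$ for the essential norm.

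*If some compactly supported probability measure $\mu$ satisfies*

$$\|U_\mu\|_e<\|L_\mu\|, \tag{7}$$

*then $G$ forces strong convergence. The converse holds if $G$ is second countable and the matrix coefficients vanish at infinity on the orthogonal complement of the invariant vectors.*

In Section 3 we use an escape sequence to build a symmetric problem on which convergence is only weak. We also show that the steps in (d) cannot be allowed to vary. Section 4 completes the proofs of the two results above. In Section 5 we apply them to monotone operators, equilibrium problems, and particular groups. For instance, $-I$ may be replaced in (i)–(iii) by any orthogonal operator $V$ such that $I-V$ is Fredholm, provided a fixed point or minimizer exists.

## 2. Preliminaries

A mapping $W$ is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if $W=(1-\alpha)I+\alpha W'$ with $\alpha\in(0,1)$ and $W'$ nonexpansive, and *firmly nonexpansive* if one can take $\alpha=1/2$. The point $p=P_Cx$ is characterized by

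$$p\in C,\qquad \langle x-p,c-p\rangle\le0\quad\forall c\in C. \tag{8}$$

Projections onto invariant sets are equivariant, and so are adjoints of equivariant linear operators. We often use $\langle x,gy\rangle=\langle y,g^{-1}x\rangle$. In particular, (5) also bounds $|\langle e_m,ge_n\rangle|$.

We quote three known results.

**Lemma 1** (see [3] and [4, Propositions 8–10]). *If $W$ is averaged and has a fixed point, then $W^{n+1}x-W^nx\to0$ and $\{W^nx\}$ converges weakly to a fixed point. If SFFP (3) has a solution and $0<\gamma<2/\|A\|^2$, then $S[I-\gamma A^*(I-T)A]$ is averaged, and its fixed points are exactly the solutions.*

**Lemma 2** (Baillon's ergodic theorem [18], in the uniform form of [16, 19]). *Let $W$ be a nonexpansive self-mapping of a closed convex set, with a fixed point. For each $x$ there is $z\in\operatorname{Fix}(W)$ such that $\frac1k\sum_{i=0}^{k-1}W^{n+i}x\rightharpoonup z$ as $k\to\infty$, uniformly in $n\ge0$.*

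**Lemma 3** (see [20, Chapter III] and [10]). *Let $f$ be proper, lower semicontinuous, and convex, with a minimizer $p$. The inclusion $\dot x\in-\partial f(x)$ determines a unique semigroup $\{\Phi_t\}$ of nonexpansive self-mappings of $\overline{\operatorname{dom}f}$, called the gradient flow. It fixes $p$ and satisfies $\|\frac{d}{dt}\Phi_tx\|\le\|x-p\|/t$ for almost all $t>0$. Moreover, $\Phi_tx$ converges weakly to a minimizer as $t\to\infty$.*

Escape sequences will be obtained from the following observation.

**Lemma 4.** *Let $\|u_n\|\to s>0$ and let $\Lambda\subseteq\mathbb N$ be infinite. Suppose that, with $m$ ranging over $\Lambda$ and $g$ over $G$,*

(i) $\limsup_n\ \sup_{m\ge n,\,g}\big(\langle u_n,gu_n\rangle-\langle u_m,gu_m\rangle\big)\le0$;

(ii) $\liminf_n\ \inf_{m\ge n,\,g}\langle u_n,gu_m\rangle\ge0$;

(iii) $\limsup_n\ \limsup_m\ \sup_g\langle u_n,gu_m\rangle\le0$.

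*Then there is an escape sequence.*

*Proof.* By (iii), we can choose $n_1<n_2<\cdots$ in $\Lambda$ with $\sup_g\langle u_{n_i},gu_{n_j}\rangle\le1/i$ whenever $i<j$. Together with (i) and (ii), this shows that the vectors $u_{n_i}/s$ satisfy (5) and (6). Normalizing them changes the inner products by amounts that tend to zero uniformly in $g$. ∎

## 3. Weak Convergence Theorems

We first show that an escape sequence produces weak convergence that is not strong. The iterates will travel along quarter circles from $e_i$ to $e_{i+1}$, with a summable loss of norm. This device comes from the classical counterexamples, in particular [7]. The new point is that (5) and (6) keep all images of the path under $G$ from obstructing the motion.

**Lemma 5.** *Suppose that there is an escape sequence, and let $0<\delta<1$. Then there are a unit vector $v_0$, invariant closed convex sets $C_1\supseteq C_2\supseteq\cdots$ in the ball of radius $2$, and points $v_k\in C_k$ such that*

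$$\bigcap_kC_k=\{0\},\qquad\limsup_k\|v_k\|\ge1-\delta,\qquad\sum_{k\ge1}\|P_{C_k}v_{k-1}-v_k\|\le\delta. \tag{9}$$

*Proof.* Choose positive integers $N_i$ with $\sum_i\pi^2/(8N_i)\le\delta$, and put $\theta_i=\pi/(2N_i)$. A subsequence of an escape sequence is again one. We may therefore assume that $\{\varepsilon_i\}$ is nonincreasing and $\sum_i2N_i\sqrt{\varepsilon_i}\le\delta$. Put

$$w_i(t)=\cos t\;e_i+\sin t\;e_{i+1},\qquad0\le t\le\pi/2.$$

Number the pairs $(i,j)$ with $1\le j\le N_i$ lexicographically by $k=1,2,\dots$. Set $r_0=1$ and $v_0=e_1$. When $k$ corresponds to $(i,j)$, set

$$r_k=r_{k-1}\cos\theta_i,\qquad v_k=r_kw_i(j\theta_i),\qquad C_k=\overline{\operatorname{conv}}\big(\{0\}\cup\{gv_l:g\in G,\ l\ge k\}\big).$$

We have $1\ge r_k\ge1-\sum_iN_i\theta_i^2/2\ge1-\delta$, and $\|v_k\|=r_k$ when $j=N_i$. This gives the second assertion of (9).

Fix $k$, with pair $(i,j)$, and put $t=j\theta_i$ and $\nu=\sin t\;e_i-\cos t\;e_{i+1}$. Since $v_{k-1}=r_{k-1}w_i(t-\theta_i)$, the addition formulas give

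$$v_{k-1}-v_k=r_{k-1}\sin\theta_i\;\nu. \tag{10}$$

Let $g\in G$ and write $\varphi_n=\langle e_n,ge_n\rangle$. For $t\le s\le\pi/2$, we apply first (5) and then the two inequalities in (6) to get

$$\begin{aligned}\langle\nu,gw_i(s)\rangle&\le\sin t\cos s\;\varphi_i-\cos t\sin s\;\varphi_{i+1}+\varepsilon_i\\&\le-\sin(s-t)\,\varphi_{i+1}+2\varepsilon_i\le3\varepsilon_i.\end{aligned}$$

For $m>i$ we have $\langle e_i,ge_m\rangle\le\varepsilon_i$ and $\langle e_{i+1},ge_m\rangle\ge-\varepsilon_i$. Hence $\langle\nu,gw_m(s)\rangle\le2\varepsilon_i$ for all $m>i$ and $s\in[0,\pi/2]$.

It follows that $\langle\nu,c\rangle\le3\varepsilon_i$ for every $c\in C_k$. Also $|\langle\nu,v_k\rangle|\le|\langle e_i,e_{i+1}\rangle|\le\varepsilon_i$. For $p=P_{C_k}v_{k-1}$, (8) and (10) now yield

$$\|p-v_k\|^2\le\langle v_{k-1}-v_k,\,p-v_k\rangle\le4\varepsilon_i.$$

Taking square roots and summing gives the third assertion of (9).

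Finally, let $c\in\bigcap_kC_k$. For each $n$ and $g$ we have $|\langle ge_n,c\rangle|\le2\varepsilon_n$, because this bound holds for all generators of $C_k$ when $k$ is large. Consequently $\langle c',c\rangle\le4\varepsilon_i$ for all $c'\in C_k$, where $(i,j)$ is the pair of $k$. Taking $c'=c$ and letting $k\to\infty$ gives $c=0$. ∎

**Theorem 6.** *Suppose that there is an escape sequence, and let $0<\delta<1$. Then there are a unit vector $x_1$ and a symmetric SFP, with $C=\mathcal H$ and $A$ an isometry, such that:*

(i) *the only solution is $0$;*

(ii) *for every choice of steps $\gamma_n\in[0,2]$, the sequence (2) satisfies $\|x_n\|\ge1-\delta$ for all $n$;*

(iii) *the gradient flow of the invariant convex function $h(x)=\frac12\operatorname{dist}(Ax,Q)^2$ satisfies $\|\Phi_tx_1\|\ge1-\delta$ for all $t$.*

*In particular, this flow and the $CQ$ algorithm with any constant step in $(0,2)$ converge weakly but not strongly.*

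*Proof.* Apply Lemma 5 with $\delta/4$ in place of $\delta$. Write $P_k=P_{C_k}$, $C_0=\mathcal H$, and $x_1=v_0$. Choose $t_k>0$ with $2e^{-t_k}\le2^{-k}\delta/4$. Then choose positive numbers $\lambda_1,\lambda_2,\dots$ decreasing so fast that

$$\sum_{k\ge1}\lambda_k\le\frac12,\qquad2\Big(\frac{t_k}{\lambda_k}+2\Big)\sum_{l>k}\lambda_l\le\frac{2^{-k}\delta}{4}. \tag{11}$$

Put $\lambda_0=1-\sum_{k\ge1}\lambda_k$. Let $G$ act coordinatewise on $\mathcal H_2=\bigoplus_{k\ge0}\mathcal H$, and define

$$Ax=(\sqrt{\lambda_k}\,x)_{k\ge0},\qquad Q=\{(y_k)\in\mathcal H_2:y_k\in\sqrt{\lambda_k}\,C_k\text{ for all }k\}.$$

This problem is symmetric, $A$ is an isometry, and $A^{-1}Q=\bigcap_kC_k=\{0\}$. Since $P_Q$ acts coordinatewise,

$$F:=\nabla h=A^*(I-P_Q)A=\sum_{k\ge1}\lambda_k(I-P_k).$$

For $\gamma\in[0,2]$, the mapping $I-\gamma F$ is a convex combination of $I$ and the $P_k$. It is thus nonexpansive and fixes $0$, so $\{\|x_n\|\}$ is nonincreasing.

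Each iterate depends on finitely many steps, so in proving (ii) we may assume $\sum_n\gamma_n=\infty$. Put $n_0=1$, and let $n_k$ be the least index with $\sum_{n_{k-1}\le n<n_k}\gamma_n\ge t_k/\lambda_k$. This sum is at most $t_k/\lambda_k+2$.

Fix $k\ge1$ and let $p=P_kv_{k-1}$. For $n_{k-1}\le n\le n_k$ we compare $x_n$ with the points defined by

$$q_{n_{k-1}}=v_{k-1},\qquad q_{n+1}=q_n-\gamma_n\lambda_k(q_n-p).$$

They lie on the segment from $v_{k-1}$ to $p$, which is contained in $C_{k-1}$ and in the ball of radius $2$. Hence $P_lq_n=q_n$ for $l<k$. Also $P_kq_n=p$ by (8), and $\|q_n-P_lq_n\|\le\|q_n\|\le2$ for $l>k$. Therefore

$$\|x_{n+1}-q_{n+1}\|\le\|x_n-q_n\|+2\gamma_n\sum_{l>k}\lambda_l.$$

Moreover, $\|q_{n_k}-p\|\le e^{-t_k}\|v_{k-1}-p\|\le2e^{-t_k}$. With (11), these estimates give

$$\|x_{n_k}-v_k\|\le\|x_{n_{k-1}}-v_{k-1}\|+2^{-k}\delta/2+\|P_kv_{k-1}-v_k\|.$$

Summing, we get $\|x_{n_k}-v_k\|\le3\delta/4$ for all $k$. Since $\limsup_k\|v_k\|\ge1-\delta/4$, (ii) follows.

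As $F$ is Lipschitz, $\Phi_tx_1=\lim_n(I-\frac tnF)^nx_1$, so (ii) implies (iii). The last assertion follows from Lemmas 1 and 3. ∎

For general firmly nonexpansive mappings, variable steps can destroy strong convergence even for odd data. This contrasts with variable relaxation of a single linear mapping, studied in [21].

**Proposition 7.** *There are linear firmly nonexpansive mappings $S,T$ on $\ell^2$, steps $\gamma_n\in\{1/2,1\}$, and a starting point for which (4), with $A=I$, does not converge strongly.*

*Proof.* Let $\{u_i\}$ be the standard basis, $N$ a positive integer, and $\omega_i=\pi/(2^{i+1}N)$. Define $K_1$ by $K_1u_i=\omega_iu_{i+1}$ and $K_1u_{i+1}=-\omega_iu_i$ for odd $i$. Define $K_2$ by the same formulas for even $i$, with $K_2u_1=0$.

The operators $B_1=2K_2-K_1$ and $B_2=2(K_1-K_2)$ are skew-adjoint. Hence the resolvents $S=(I-B_1)^{-1}$ and $T=(I-B_2)^{-1}$ are firmly nonexpansive. From $S=I+SB_1$ and $T=I+TB_2$ we obtain

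$$W_\gamma:=S[I-\gamma(I-T)]=I+B_1+\gamma B_2+S\big(B_1^2+\gamma B_1B_2+\gamma TB_2^2\big).$$

Here $B_1+\gamma B_2$ equals $K_1$ for $\gamma=1$ and $K_2$ for $\gamma=1/2$. Each $B_a$ sends $u_j$ to a vector of norm at most $6\omega_j$ in the span of the neighboring basis vectors.

In stage $i$, take $2^iN$ steps, with $\gamma=1$ for odd $i$ and $\gamma=1/2$ for even $i$. On unit vectors of $\operatorname{span}\{u_i,u_{i+1}\}$, the mapping $W_\gamma$ then differs from the rotation through $\omega_i$ by at most $c\,\omega_i^2$, where $c$ is an absolute constant. By nonexpansiveness, stage $i$ carries $u_i$ to within $c\pi\omega_i/2$ of $u_{i+1}$.

These errors sum to $c\pi^2/(4N)$, which is less than $1/2$ for large $N$. The sequence started at $u_1$ thus comes within $1/2$ of each $u_i$ in turn, so it is not Cauchy. ∎

## 4. Strong Convergence Theorems

We now extract an escape sequence from any failure of strong convergence. The classical proofs for odd mappings use the monotonicity of $\|x_n\pm x_m\|$ under shifts of the indices [11, 13]. We use $\|x_n-gx_m\|$ for all $g$ at once. The weak limit need not be invariant, so we first show that it can be subtracted with an error that is uniform in $g$.

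**Lemma 8.** *Suppose that $\{\|x_n-gz\|\}$ is nonincreasing for each $g\in G$, and that $z$ belongs to the closed convex hull of every tail of $\{x_n\}$. Put $y_n=x_n-z$ and $r=\lim_n\|y_n\|$. Then, uniformly in $g$ as $\min\{n,m\}\to\infty$,*

$$\|x_n-gx_m\|^2=\|z-gz\|^2+2r^2-2\langle y_n,gy_m\rangle+o(1). \tag{12}$$

*Proof.* The error term in (12) equals

$$\|y_n\|^2+\|y_m\|^2-2r^2-2\langle y_n,gz-z\rangle-2\langle y_m,g^{-1}z-z\rangle.$$

It therefore suffices to show that $\langle y_n,p\rangle\to0$ uniformly over the vectors $p=gz-z$. Put $\delta_k=(\|y_k\|^2-r^2)/2$, which decreases to $0$. The monotonicity of $\|y_n-p\|$ gives

$$\langle y_k,p\rangle\le\langle y_l,p\rangle+\delta_k,\qquad k\le l. \tag{13}$$

Since $0$ lies in the closed convex hull of $\{y_l:l\ge k\}$, we get $\langle y_k,p\rangle\le\delta_k$.

For a lower bound, fix $N$ and $\epsilon>0$, and take a convex combination of $y_N,\dots,y_{N+L}$ of norm at most $\epsilon$. Averaging (13) over $k$ with these weights gives $\langle y_l,p\rangle\ge-2\epsilon\|z\|-\delta_N$ for all $l\ge N+L$. Neither bound depends on $g$. ∎

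**Lemma 9.** *Suppose that $u_n\rightharpoonup0$, $\|u_n\|\to s>0$, and $u_{n+1}-u_n\to0$. Suppose also that, for some $\eta_n\downarrow0$,*

$$\langle u_n,gu_m\rangle\le\langle u_{n+j},gu_{m+j}\rangle+\eta_{\min\{n,m\}} \tag{14}$$

*for all $g\in G$, all $n,m$, and all $j\ge0$. Then there is an escape sequence.*

*Proof.* We check Lemma 4 with $\Lambda=\mathbb N$. Condition (i) is the case $m=n$ of (14).

Let $R=\sup_n\|u_n\|$, and fix $N$ and $\epsilon>0$. By Mazur's lemma there are convex weights $a_0,\dots,a_L$ with $\|\sum_ja_ju_{N+j}\|\le\epsilon$. Put $\Delta_n=\max_{j\le L}\|u_{n+j}-u_n\|$, so that $\Delta_n\to0$. For $m\ge n\ge N$, (14) with the shift $n-N$ gives

$$-R\epsilon\le\sum_ja_j\langle u_{N+j},gu_{m-n+N}\rangle\le\langle u_n,gu_m\rangle+R\Delta_n+\eta_N.$$

Since $\epsilon$ and $N$ are arbitrary, (ii) follows. For $m\ge N$, (14) also gives

$$\langle u_N,gu_m\rangle\le\sum_ja_j\langle u_{N+j},gu_{m+j}\rangle+\eta_N\le R\epsilon+R\Delta_m+\eta_N,$$

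which proves (iii). ∎

**Theorem 10.** *Assume that there is no escape sequence. Let $W$ be an equivariant nonexpansive self-mapping of an invariant closed convex set, with a fixed point. Then, for every $x$ in that set, $\frac1k\sum_{i=0}^{k-1}W^{n+i}x$ converges strongly to a fixed point as $k\to\infty$, uniformly in $n\ge0$.*

*Proof.* Let $x_n=W^nx$ and take $z$ from Lemma 2. Put

$$y_n=x_n-z,\qquad y_{n,k}=\frac1k\sum_{i=0}^{k-1}y_{n+i},\qquad R=\|y_0\|.$$

Every $gz$ is a fixed point, so Lemma 8 applies. By equivariance, $\|x_{n+j}-gx_{m+j}\|\le\|x_n-gx_m\|$. Hence $\{y_n\}$ satisfies (14) for some $\eta_n\downarrow0$. Averaging gives

$$\langle y_{n,k},gy_{m,l}\rangle\le\langle y_{n+j,k},gy_{m+j,l}\rangle+\eta_{\min\{n,m\}}. \tag{15}$$

Taking $g$ to be the identity in (14), we see that $\rho(h)=\lim_n\langle y_n,y_{n+h}\rangle$ exists for each $h\in\mathbb Z$. The sequence $\rho$ is even and positive semidefinite. By Herglotz's theorem, $\rho(h)=\int\zeta^h\,d\sigma(\zeta)$ for a finite positive measure $\sigma$ on the unit circle. Write $D_k(\zeta)=\frac1k\sum_{i=0}^{k-1}\zeta^i$, and let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma)$. Then

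$$\lim_n\|y_{n,k}\|=\|D_k\|_\sigma,\qquad\lim_n\|y_{n,k}-y_{n,l}\|=\|D_k-D_l\|_\sigma. \tag{16}$$

By dominated convergence, $D_k$ tends in $L^2(\sigma)$ to the indicator $\chi$ of $\{1\}$. Put $s=\|\chi\|_\sigma$.

*Case I: $s=0$.* By (15) and (16), $\|y_{n,k}\|^2\le\|D_k\|_\sigma^2+\eta_n$. Since $\|y_{n,k}-y_{n+N,k}\|\le2RN/k$, we obtain

$$\limsup_k\,\sup_n\|y_{n,k}\|\le\sqrt{\eta_N}$$

for every $N$. This is the desired conclusion.

*Case II: $s>0$.* Let $\tau_k=\sup_{l\ge k}\|D_l-\chi\|_\sigma$. By (16), we can let $k(n)$ increase to infinity so slowly that the vectors $u_n=y_{n,k(n)}$ satisfy $\|u_n\|\to s$ and, for all large $n$,

$$\|y_{n,l}-u_n\|\le2\tau_l+1/k(n),\qquad l\le k(n).$$

Discard the finitely many other indices. Put $\beta_n=2\tau_{k(n)}+1/k(n)$, which decreases to $0$. Then

$$\|y_{n+j,k(n)}-u_{n+j}\|\le\beta_n,\qquad j\ge0. \tag{17}$$

In particular, $\|u_{n+1}-u_n\|\le\beta_n+2R/k(n)\to0$. By (15) and (17), $\{u_n\}$ satisfies (14) with $\eta_n+2R\beta_n$ in place of $\eta_n$. Finally, $u_n\rightharpoonup0$ by the uniformity in Lemma 2. Lemma 9 now yields an escape sequence, so this case cannot occur. ∎

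For projections the steps may vary. We compare earlier iterates with $gx_m$, as Bruck [10] compared a trajectory with its later reflections.

**Theorem 11.** *Assume that there is no escape sequence and that SFP (1) is symmetric and has a solution. If $\{\gamma_n\}$ lies in a compact subset of $(0,2/\|A\|^2)$, then every sequence generated by (2) converges strongly to a solution.*

*Proof.* Write (2) as $x_{n+1}=W_nx_n$, and put $d(x)=\operatorname{dist}(Ax,Q)$. By (8),

$$\langle(I-P_Q)Ax,Ax-Av\rangle\ge d(x)^2-d(x)d(v).$$

Hence, for $v\in C$,

$$\begin{aligned}\|W_nx-v\|^2&\le\|x-v\|^2-\gamma_n(2-\gamma_n\|A\|^2)\,d(x)^2+2\gamma_nd(x)d(v)\\&\le\|x-v\|^2+\kappa\,d(v)^2,\end{aligned} \tag{18}$$

where $\kappa=\sup_n\gamma_n/(2-\gamma_n\|A\|^2)$.

When $v$ is a solution, (18) shows that $\|x_n-v\|$ is nonincreasing and $\sum_nd(x_n)^2<\infty$. All weak cluster points are therefore solutions, and Opial's lemma gives $x_n\rightharpoonup z$ for a solution $z$. Each $gz$ is also a solution, so Lemma 8 applies.

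Suppose that $y_n=x_n-z$ has $\lim_n\|y_n\|>0$. The mappings $W_n$ are equivariant and nonexpansive, so $\|x_n-gx_n\|$ is nonincreasing. By (12), $\{y_n\}$ satisfies Lemma 4(i).

Choose an infinite set $\Lambda\subseteq\{2,3,\dots\}$ along which $m\,d(x_m)^2\to0$. Apply (18) repeatedly with $v=gx_m\in C$. For $k\le l\le m$ and $m\in\Lambda$, this gives

$$\|x_l-gx_m\|^2\le\|x_k-gx_m\|^2+\kappa m\,d(x_m)^2.$$

By (12), there are $\eta_k\downarrow0$ with $\langle y_k,gy_m\rangle\le\langle y_l,gy_m\rangle+\eta_k$ for all these indices and all $g$.

Given $N$ and $\epsilon>0$, take a convex combination of $y_N,\dots,y_{N+L}$ of norm at most $\epsilon$. Average the last inequality with these weights, once over $k$ and once over $l$. For $N+L\le n\le m$ and $m\in\Lambda$, we get

$$\langle y_n,gy_m\rangle\ge-\epsilon\|y_1\|-\eta_N,\qquad\langle y_N,gy_m\rangle\le\epsilon\|y_1\|+\eta_N.$$

Thus (ii) and (iii) of Lemma 4 hold as well. There is then an escape sequence, a contradiction. ∎

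**Theorem 12.** *For every group acting on $\mathcal H$ by linear isometries, statements (a)–(f) of Section 1 are equivalent.*

*Proof.* Theorems 10 and 11 show that (a) implies (b) and (e).

Suppose that $x_{n+1}-x_n\to0$ and that $\frac1k\sum_{i<k}x_{n+i}\to z$ uniformly in $n$. Then $x_n\to z$, as one sees by fixing a large $k$ and letting $n\to\infty$. By Lemma 1, it follows that (b) implies (c), and that (c) implies (d).

For (f), the flow of an invariant function is equivariant by uniqueness. Lemma 3 gives $\|\Phi_tx-\Phi_nx\|\le\|x-p\|/n$ for $n\le t\le n+1$. The preceding argument, applied to $W=\Phi_1$, therefore shows that (b) implies (f).

Finally, each of (d), (e), and (f) implies (a) by Theorem 6. ∎

We turn to the spectral test. For the rest of this section, $G$ is locally compact and $g\mapsto gx$ is continuous for every $x$. All measures are finite positive Radon measures with compact support. We write $\check\mu$ for the image of $\mu$ under inversion, so that $U_\mu^*=U_{\check\mu}$ and $U_\mu U_\nu=U_{\mu*\nu}$.

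The space $L^2(G)$ is taken with respect to left Haar measure, and $L_g$ denotes left translation. The essential norm $\|B\|_e$ is the distance from $B$ to the compact operators. We write $\mathcal H^G$ for the space of invariant vectors.

The next proof adapts a known comparison between the regular representation and representations having a nonnegative coefficient; see Shalom [22].

**Theorem 13.** *If $\|U_\mu\|_e<\|L_\mu\|$ for some probability measure $\mu$, then $G$ forces strong convergence.*

*Proof.* Suppose that $\{e_n\}$ is an escape sequence. Fix $n$ with $\varepsilon_n\le1/4$, and a neighborhood $O$ of the identity on which $\langle e_n,ge_n\rangle\ge3/4$. Choose $\psi\in C_c(G)$ with $\psi\ge0$, $\|\psi\|_2=1$, and $(\operatorname{supp}\psi)(\operatorname{supp}\psi)^{-1}\subseteq O$. Then

$$\langle\psi,L_g\psi\rangle\le2\langle e_m,ge_m\rangle+2\varepsilon_m,\qquad g\in G,\ m>n. \tag{19}$$

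Indeed, by (6) the right side is at least $1$ on $O$ and nonnegative everywhere. The left side is at most $1$ and vanishes off $O$.

Let $\tau=\check\mu*\mu$ and $f\in C_c(G)$. By compactness, $|f|\le L_\nu\psi$ for some finitely supported measure $\nu$. Integrating (19) against $\check\nu*\tau^{*k}*\nu$ gives

$$\langle f,L_\tau^kf\rangle\le\langle L_\nu\psi,L_\tau^kL_\nu\psi\rangle\le2\langle U_\nu e_m,U_\tau^kU_\nu e_m\rangle+2\varepsilon_m\nu(G)^2.$$

By (5), any weak cluster point $v$ of $\{e_m\}$ satisfies $\langle e_m,v\rangle\to0$, and hence $v=0$. Thus $e_m\rightharpoonup0$. Letting $m\to\infty$, we obtain

$$\langle f,L_\tau^kf\rangle\le2\nu(G)^2\|U_\mu\|_e^{2k},\qquad k\ge1.$$

The spectral measure of $f$ for the positive operator $L_\tau$ is therefore supported in $[0,\|U_\mu\|_e^2]$. Since $C_c(G)$ is dense, $\|L_\mu\|^2=\|L_\tau\|\le\|U_\mu\|_e^2$, contrary to the hypothesis. ∎

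For the converse we need a lemma.

**Lemma 14.** *Let $G$ be second countable, and suppose that $\|U_\mu\|_e\ge\|L_\mu\|$ for all $\mu$. Then there is an orthonormal sequence $\{v_l\}$ such that $\langle v_l,gv_l\rangle$ converges, uniformly on compact sets, to a function $\varphi(g)\ge0$.*

*Proof.* The hypothesis gives $\|I\|_e\ge1$, so $\mathcal H$ is infinite-dimensional. Let $\mathcal P$ be the cone of measures with a nonnegative density in $C_c(G)$. It is separable in the total variation norm. A unit vector $w$ defines a $1$-Lipschitz function $\omega_w(\mu)=\langle w,U_\mu w\rangle$ on $\mathcal P$. Put

$$\Sigma=\bigcap_{E\subseteq\mathcal H\text{ finite}}\overline{\{\omega_w:\|w\|=1,\ w\perp E\}},$$

with closures taken in the topology of pointwise convergence. This set is compact and nonempty.

It is also convex. To see this, take $\omega,\omega'\in\Sigma$, a finite set $E$, and finitely many measures $\mu_i$. Approximate $\omega$ at the $\mu_i$ by $\omega_w$ with $w\perp E$. Approximate $\omega'$ by $\omega_{w'}$, with $w'$ orthogonal to $E$, to $w$, and to all $U_{\mu_i}w$ and $U_{\mu_i}^*w$. The unit vector $\sqrt t\,w+\sqrt{1-t}\,w'$ then gives an approximation of $t\omega+(1-t)\omega'$.

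Fix a nonzero $\xi\in\mathcal P$, and put $\tau=\check\xi*\xi$ and $c=\|L_\tau\|>0$. Given $\mu\in\mathcal P$, let $\rho=\tau+(\mu+\check\mu)/2$ and $s=\rho(G)$. Apply the hypothesis to the sum of $\rho$ and a mass $s$ at the identity. Since convolution preserves positivity,

$$\|sI+U_\rho\|_e\ge\|sI+L_\rho\|\ge\|sI+L_\tau\|=s+c.$$

The operator $sI+U_\rho$ is self-adjoint and positive, and its compression to any $E^\perp$ differs from it by an operator of finite rank. Hence $\sup_{w\perp E}\omega_w(\rho)\ge c$ for every finite $E$. By compactness,

$$\max_{\omega\in\Sigma}\big(\omega(\tau)+\omega(\mu)\big)\ge c\qquad\forall\mu\in\mathcal P.$$

The expression in parentheses is affine in each variable and continuous in $\omega$ on the compact convex set $\Sigma$. By the minimax theorem [23], a single $\omega\in\Sigma$ satisfies this bound for all $\mu$. As $\mathcal P$ is a cone, we get $\omega(\tau)\ge c$ and $\omega\ge0$ on $\mathcal P$.

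By separability, $\omega$ is the pointwise limit of $\omega_{w_l}$ for an orthonormal sequence $\{w_l\}$. Then $\|U_\xi w_l\|^2\to\omega(\tau)>0$. For large $l$ put $v_l=U_\xi w_l/\|U_\xi w_l\|$. These vectors tend weakly to $0$, and

$$\langle v_l,gv_l\rangle\to\varphi(g):=\omega(\check\xi*\delta_g*\xi)/\omega(\tau)\ge0,$$

where $\delta_g$ is the unit mass at $g$. The convergence is uniform on compact sets because $g\mapsto\delta_g*\xi$ is norm continuous. Finally, a subsequence of $\{v_l\}$ becomes orthonormal after perturbations whose norms tend to zero. ∎

**Theorem 15.** *Let $G$ be second countable. Suppose that $g\mapsto\langle x,gy\rangle$ vanishes at infinity for all $x,y\perp\mathcal H^G$. Then $G$ forces strong convergence if and only if (7) holds for some compactly supported probability measure $\mu$.*

*Proof.* By Theorem 13, it suffices to assume that (7) always fails and to find an escape sequence. If $\mathcal H^G$ is infinite-dimensional, any orthonormal sequence in it will do. Otherwise, passing to $(\mathcal H^G)^\perp$ does not change essential norms. We may thus assume that all coefficients vanish at infinity.

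Take $\{v_l\}$ and $\varphi$ from Lemma 14. After passing to a subsequence, we can find symmetric compact sets $\emptyset=K_1\subseteq K_2\subseteq\cdots$ with union $G$ such that, for $j\le l$,

$$\begin{aligned}|\langle v_j,gv_l\rangle-\delta_{jl}\varphi(g)|&\le2^{-l}&&\text{if }g\in K_l,\\|\langle v_j,gv_l\rangle|&\le2^{-l}&&\text{if }g\notin K_{l+1}.\end{aligned} \tag{20}$$

Indeed, given $K_l$, the sets $K_l^{-1}v_j$ with $j<l$ are norm compact. So the first line holds if $v_l$ is chosen far enough along the sequence. The second line holds once $K_{l+1}$ is large enough. By symmetry of the sets, the same bounds hold for $\langle v_l,gv_j\rangle$.

Let $I_n=\{2^n,\dots,2^{n+1}-1\}$ and $e_n=2^{-n/2}\sum_{l\in I_n}v_l$. Fix $g$, and let $t$ be the index with $g\in K_{t+1}\setminus K_t$. Let $p_n$ be the proportion of the indices in $I_n$ that exceed $t$. For $m\ge n$, expand $\langle e_n,ge_m\rangle$ as a sum over $(j,l)\in I_n\times I_m$.

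By (20), the pairs with $\max\{j,l\}\ne t$ contribute $\delta_{nm}p_n\varphi(g)$, with an error of at most $2^{(n+m)/2}2^{-2^m}\le2^{-n/2}$.

The pairs with $j=t\ge l$, if there are any, contribute $2^{-n/2}\langle v_t,gw\rangle$ for a vector $w$ of norm at most $1$. Likewise, the pairs with $l=t>j$ contribute at most $2^{-m/2}$ in absolute value. Therefore

$$|\langle e_n,ge_m\rangle-\delta_{nm}\,p_n\varphi(g)|\le3\cdot2^{-n/2}.$$

The numbers $p_n\varphi(g)$ are nonnegative and nondecreasing in $n$. Hence (5) and (6) hold with $\varepsilon_n=6\cdot2^{-n/2}$. ∎

By the Howe–Moore theorem [24], the vanishing hypothesis holds for every continuous action of a connected noncompact simple Lie group with finite center. For such groups, (7) decides every case.

## 5. Applications

We first return to the problems treated in [4], and then examine particular groups. Let $G$ act on $\mathcal H$ and $\mathcal H_2$ by linear isometries, and let $A$ be equivariant.

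A maximal monotone operator $M$ is called equivariant if $M(gx)=gM(x)$. Its resolvent is $J_\alpha^M=(I+\alpha M)^{-1}$.

By an *invariant bifunction* on an invariant nonempty closed convex set $C$, we mean a function $f:C\times C\to\mathbb R$ with $f(gx,gy)=f(x,y)$ that satisfies the usual conditions:

- $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
- $f(\cdot,y)$ is upper semicontinuous along segments;
- $f(x,\cdot)$ is convex and lower semicontinuous.

Its resolvent $J_\alpha^fx$ is the unique $z\in C$ with $\alpha f(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. This mapping is firmly nonexpansive, and its fixed point set is $\operatorname{EP}(f)=\{x\in C:f(x,\cdot)\ge0\}$; see [25].

**Theorem 16.** *Each of the following holds if and only if $\mathcal H$ contains no escape sequence. The constants $\alpha,\beta>0$ and $\gamma\in(0,2/\|A\|^2)$ and the starting point are arbitrary.*

(i) *For all equivariant $A$ and equivariant maximal monotone $M_1,M_2$ with $M_1^{-1}0\cap A^{-1}(M_2^{-1}0)\ne\emptyset$, the iteration*

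$$x_{n+1}=J_\alpha^{M_1}\big[I-\gamma A^*(I-J_\beta^{M_2})A\big]x_n$$

*converges strongly to a point of that set.*

(ii) *For all equivariant $A$ and invariant bifunctions $f_1,f_2$ with $\operatorname{EP}(f_1)\cap A^{-1}\operatorname{EP}(f_2)\ne\emptyset$, the iteration*

$$x_{n+1}=J_\alpha^{f_1}\big[I-\gamma A^*(I-J_\beta^{f_2})A\big]x_n$$

*converges strongly to a point of that set.*

*Proof.* The resolvents are firmly nonexpansive, and they are equivariant by uniqueness. Theorem 12(d) therefore gives both statements when there is no escape sequence. Conversely, $P_C$ is the resolvent both of the normal cone operator of $C$ and of the zero bifunction on $C$. So the problem of Theorem 6 belongs to both classes. ∎

Unlike the modified schemes of [4], these iterations need not select the minimum norm solution.

**Corollary 17.**

(i) *A compact group acting continuously forces strong convergence if and only if $\dim\mathcal H^G<\infty$.*

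(ii) *If $V$ is an orthogonal operator and $I-V$ is Fredholm, then the group generated by $V$ forces strong convergence.*

*Proof.* For the normalized Haar measure $\mu$ of a compact group, $\|L_\mu\|=1$ and $U_\mu$ is the projection onto $\mathcal H^G$. If this projection has finite rank, then (7) holds. Otherwise $\mathcal H^G$ contains an escape sequence.

For (ii), let $\mathbb Z$ act by powers of $V$ and take $\mu=(\delta_0+\delta_1)/2$, so that $\|L_\mu\|=1$. On a closed subspace of finite codimension, $\|x-Vx\|\ge c\|x\|$ for some $c>0$. On that subspace the parallelogram law gives $\|U_\mu x\|^2\le(1-c^2/4)\|x\|^2$. Hence $\|U_\mu\|_e<1$. ∎

We say that a continuous action has a *spectral gap* if $\|U_\mu\|<1$ for some compactly supported probability measure $\mu$. A locally compact group is amenable exactly when $\|L_\mu\|=1$ for all such $\mu$; see [26, Appendix G].

**Corollary 18.** *Let $G$ be a second countable locally compact group.*

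(i) *If $G$ is not compact, its action on $L^2(G)$ does not force strong convergence.*

(ii) *$G$ is amenable if and only if every continuous action of $G$ with a spectral gap forces strong convergence.*

*Proof.* The coefficients of the left and right regular representations vanish at infinity. Suppose that $G$ is not compact. The normalized right translates of any vector then tend weakly to $0$, and right translations commute with $L_\mu$. Hence $\|L_\mu\|_e=\|L_\mu\|$, and Theorem 15 gives (i).

If $G$ is amenable, a spectral gap implies (7). If it is not, then it is noncompact and its action on $L^2(G)$ has a spectral gap, so (i) applies. ∎

For translation invariant problems, the low frequencies decide the outcome.

**Corollary 19.** *Let $d\ge1$.*

(i) *Let $E=-E\subseteq\mathbb R^d$ be measurable, and let $\mathcal H_E$ consist of the functions in $L^2(\mathbb R^d)$ whose Fourier transforms vanish off $E$. Translations force strong convergence on $\mathcal H_E$ if and only if $E$ meets some ball centered at $0$ in a null set.*

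(ii) *The group of Euclidean motions does not force strong convergence on $L^2(\mathbb R^d)$.*

*Proof.* In (i), the coefficients vanish at infinity by the Riemann–Lebesgue lemma, and $\|L_\mu\|=1$ for every probability measure. The operator $U_\mu$ is the Fourier multiplier $\hat\mu$.

If $E$ essentially avoids a ball about $0$, the uniform distribution on a cube gives $\|U_\mu\|<1$. Otherwise, choose unit vectors $v_n\in\mathcal H_E$ with Fourier support in the ball of radius $1/n$. Then $v_n\rightharpoonup0$ and $U_\mu v_n-v_n\to0$, so $\|U_\mu\|_e=1$ for every $\mu$. Theorem 15 proves (i).

For (ii), let $e_n$ be the normalization of $\exp(-|x|^2/(2s_n^2))$ with $s_n=n!$. For a motion $g$ with translation part $b$, and for $m>n$,

$$\langle e_n,ge_n\rangle=e^{-|b|^2/(4s_n^2)},\qquad0\le\langle e_n,ge_m\rangle\le(2s_n/s_m)^{d/2}.$$

So $\{e_n\}$ is an escape sequence. ∎

Our last example shows that the vanishing hypothesis cannot be dropped from Theorem 15. For general actions, the spectral test is therefore no substitute for Theorem 12.

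**Proposition 20.** *The discrete group of permutations of $\mathbb N$ that move finitely many points forces strong convergence on $\ell^2$, although (7) fails for every finitely supported probability measure.*

*Proof.* Each $U_\mu$ fixes all but finitely many basis vectors, so $\|U_\mu\|_e=1\ge\|L_\mu\|$.

Suppose that $\{e_n\}$ is an escape sequence, and let $\Pi_k$ be the projection onto the first $k$ coordinates. The permutation that exchanges $k+j$ with $k+N+j$ for $1\le j\le N$ tends to $\Pi_k$ in the weak operator topology as $N\to\infty$. So (6) gives

$$\|\Pi_ke_n\|^2\le\|\Pi_ke_m\|^2+\varepsilon_n,\qquad m>n.$$

As in the proof of Theorem 13, $e_m\rightharpoonup0$. Letting $m\to\infty$ and then $k\to\infty$, we obtain $1\le\varepsilon_n$ for every $n$, which is impossible. ∎
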